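# Linear-Time Approximation Scheme for Content-Centric Sparse Multicast Beamforming in Large Random C-RAN

Claude

*Autonomous unpublished manuscript*

***Abstract*— In a cloud radio access network (C-RAN), choosing base station clusters and multicast beamformers is a discontinuous nonconvex problem. The first-order algorithm of Li, Xia, and Wu has cheap iterations, but its guarantee is only a critical point of a penalized formulation. This paper obtains a global guarantee for large planar networks with uniformly placed nodes of fixed density, bounded path gain with decay exponent above two, independent shadowing, and Rayleigh fading. For any fixed ε, with probability at least 1−ε, the proposed algorithm solves the penalized problem within a factor 1+ε of its global optimum. If antennas outnumber users by any fixed ratio above one, it attains the same factor for the original problem, with every quality of service constraint satisfied exactly. For fixed ε and system parameters, the total number of arithmetic operations is linear in the number of channel coefficients. The dependence on ε is exponential in a power of 1/ε.**

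***Index Terms*— Approximation scheme, cloud radio access network (C-RAN), global optimality, random matrices, sparse multicast beamforming.**

## I. Introduction

When many users ask for the same content, one multicast beam can serve them all. A C-RAN lets several base stations (BSs) form this beam together, which saves power but costs backhaul at each participating BS that has not cached the content. Balancing the two costs under signal-to-interference-plus-noise ratio (SINR) constraints is the sparse multicast beamforming problem [1], [2]. It is NP-hard even for one group without backhaul cost [3].

Scalable methods therefore offer local guarantees. Li, Xia, and Wu [1] penalize the coupling between the beamformers and the received signals. Their main result [1, Th. 4] states that an alternating algorithm converges to a critical point of the penalized problem. One iteration costs $O(KMNL)$ for $K$ users, $M$ groups, and $N$ BSs with $L$ antennas each. Fast methods for related multicast problems also aim at stationary points [4], [5]; see [6] for a recent account. General nonsmooth theory gives convergence to critical points [7] and, for generic regular problems, to local minimizers [8]. None of these results bounds the gap to the global optimum.

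Global guarantees have been weaker or more expensive. For single-group power minimization, semidefinite relaxation has an approximation ratio linear in $K$ [9]. Branch-and-bound methods [10], [11] reach any accuracy, but have no polynomial running-time bound. Closest to our approach, Fan, Zhang, and Yuan [12] discard long links and divide a C-RAN into bordered squares. They study uplink linear detection, which involves neither link selection nor hard SINR constraints.

In this paper, we strengthen criticality to global $(1+\varepsilon)$-optimality and bound the work of the entire algorithm. We use the random network model of Section II, which allows every path-loss exponent above two. For large $K$, with probability at least $1-\varepsilon$, the work is
$$\varepsilon^{-C}KNL+\exp(\varepsilon^{-C})K,$$
where $C$ depends only on the model parameters. For fixed $\varepsilon$, this is of no higher order than one iteration of [1]. The result holds for the penalized problem at every fixed load, and for the original problem when $NL\ge(1+\theta)K$ with a fixed $\theta>0$. To our knowledge, it is the first approximation scheme for either problem in this model.

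The algorithm optimizes small tiles separately, using the shifting technique of Hochbaum and Maass [13] and Baker [14]. The main difficulty is restoring exact feasibility afterwards, because ordinary zero-forcing would activate all backhaul links. We instead construct a sparse approximate inverse of the channel and repair the violated constraints by a contraction. The construction borrows polynomial approximation of inverses from [15] and the idea of a random regularity radius from stochastic homogenization [16]. It rests on a smallest singular value estimate for channels with power-law decay, proved by a decomposition in the spirit of [17], [18].

Section II states the model, Section III presents the algorithm, and Section IV proves its guarantee. Section V concludes.

## II. System Model and Problem Formulation

User $k$ belongs to group $m_k\in\{1,\dots,M\}$, where $M\le K$. Let $H\in\mathbb C^{K\times NL}$ be the channel matrix and $W\in\mathbb C^{NL\times M}$ the beamforming matrix. The block $w_{m,n}\in\mathbb C^L$ is the beamformer of BS $n$ for group $m$, and $z_k$ denotes the $k$-th row of $HW$. The network cost is
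$$f(W)=\sum_{m,n}\alpha_{m,n}\mathbf 1\{w_{m,n}\ne0\}+\eta\|W\|_F^2,$$
where the backhaul price $\alpha_{m,n}$ is zero for cached content. With noise power $\sigma_k^2$, user $k$ meets its SINR target $\gamma_{m_k}$ exactly when $\mu_k(z_k)\ge0$, where
$$\mu_k(z)=|z_{m_k}|-\sqrt{\gamma_{m_k}\Big(\sum_{m\ne m_k}|z_m|^2+\sigma_k^2\Big)}$$
is its *margin*. The original problem [1, (3)] is
$$p^*=\min_W f(W)\quad\text{s.t. }\mu_k(z_k)\ge0\ \ \forall k. \tag{1}$$
With $v_k$ denoting the rows of $V$, the penalized problem [1, (4)] is
$$p^*_\rho=\min_{V,W}\ g(V,W)=f(W)+\rho\|V-HW\|_F^2\quad\text{s.t. }\mu_k(v_k)\ge0\ \ \forall k. \tag{2}$$
Clearly $p_\rho^*\le p^*$.

Users and antennas are called *nodes*, and $d$ denotes distance in the maximum norm. We assume the following.

- **(A1)** Users and BSs are independent and uniform in $[0,D)^2$, with $K,N\in[D^2/C_0,C_0D^2]$. The unit of length is chosen so that $D$ is a power of two.
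- **(A2)** For antenna $a$ of BS $n$, $H_{ka}=\sqrt{\beta_{kn}\zeta_{kn}}\,\tilde h_{ka}$. The path gain $\beta_{kn}$ depends only on the positions and is within a factor $C_0$ of $(1+d(k,n))^{-\kappa}$, where $\kappa>2$. The shadowing gains $\zeta_{kn}$ are i.i.d., with finite moments of all positive and negative orders. The $\tilde h_{ka}$ are i.i.d. $\mathcal{CN}(0,1)$. Positions, shadowing, and fading are independent.
- **(A3)** We have $\gamma_m,\sigma_k^2,\eta,\rho\in[1/C_0,C_0]$ and $\alpha_{m,n}\in[0,C_0]$. Groups and caches are arbitrary and may depend on $H$.
- **(A4)** For problem (1) only, $NL\ge(1+\theta)K$ with $\theta>0$.

Assumption (A2) allows the exponent $3.76$ and the log-normal shadowing simulated in [1], with the path gain capped at short range. The symbols $c,C$ denote positive constants that may change between occurrences. They depend only on $C_0,L,\kappa,\theta$, and the shadowing law.

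The computation center knows $H$, the positions, and the model parameters. We count real arithmetic operations. Scalar powers and the scalar root in the projection onto $\{\mu_k\ge0\}$ [1, Algorithm 1] have unit cost.

*Remark 1:* Criticality for (2) does not imply a good cost. If all $\alpha_{m,n}>0$, then $W=0$ with its best $V$ is critical by [1, (39)]. Its cost $\rho\sum_k\gamma_{m_k}\sigma_k^2$ is unbounded in $\rho$, whereas $p_\rho^*\le p^*$. Moreover, a limit of the algorithm in [1] is never feasible for (1). At such a limit, $V$ minimizes $g(\cdot,W)$ [1, (36)]. Feasibility would give $V=HW$, and stationarity on the nonzero blocks would then force the infeasible point $W=0$.

*Remark 2:* For general targets, the factor $1+\theta$ in (A4) cannot be replaced by a constant below one. This is the classical user-capacity bound (cf. [19]). Suppose $m_k=k$, all targets equal $\gamma$, and $W$ is feasible. Then $|(z_k)_k|^2>\frac{\gamma}{1+\gamma}\|z_k\|^2$, so each diagonal entry of the projector onto the row space of $HW$ exceeds $\gamma/(1+\gamma)$. Taking the trace gives $NL>K\gamma/(1+\gamma)$.

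## III. Proposed Approximation Algorithm

### A. Weighting the Nodes: Tackling the Irregular Channel

A large random network contains crowded spots, coverage holes, and deep fades. We first measure their size near each node. Set
$$\nu=\kappa/2-1,\qquad \nu_0=\min\{\nu,1\},\qquad \xi=\nu_0/32.$$
All length scales below are powers of two. The matrices $H_{\le s}$, $H_{>s}$, and $H^{(s)}$ retain the entries of $H$ with $d\le s$, $d>s$, and $s<d\le2s$, respectively, and are zero elsewhere. For a region $S$, the notation $X[S]$ restricts a matrix to the nodes in $S$. For a square $Q$, let $jQ$ be its concentric $j$-fold enlargement, intersected with the network. An unmarked matrix norm is the spectral norm.

Let $Q$ be a dyadic square of side $R$, and let $b=b_R$ be the least power of two with $b\ge\sqrt R$. With the constant $C_1$ of Lemma 1 below, $Q$ is *good* if:

- **(G1)** $7Q$ contains at most $C_1R^2$ nodes, and $\|H_{\le b}[7Q]\|\le R^\xi$;
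- **(G2)** $\|H^{(s)}[7Q]\|\le C_1s^{-\nu}$ for $b\le s\le R$;
- **(G3)** $\|H_{\le b}^Hu\|\ge R^{-\xi}\|u\|$ for every $u$ supported on the users in $3Q$.

Condition (G3) is omitted when solving (2). The algorithm tests squares of side below $K^{1/20}$ and presumes that the others are good.

Fix a large power of two $R_0$, determined in Lemma 4. The *radius* $\varrho_x$ of node $x$ is the least $R\ge R_0$ such that all dyadic squares of side at least $R$ containing $x$ are good. Its *weight* is
$$\omega_x=\max_{\text{nodes }y}\ \varrho_y(1+d(x,y))^{-\xi}.$$
By the triangle inequality,
$$\omega_x\ge\varrho_x\ge1,\qquad \omega_x\le(1+d(x,y))^\xi\omega_y. \tag{3}$$
For a matrix $Z$ with rows $Z_x$ indexed by nodes, put $\|Z\|_\omega^2=\sum_x\omega_x^2\|Z_x\|^2$. The induced operator norm is $\|\cdot\|_{\omega\to\omega}$.

### B. Searching the Tiles: Tackling the Discontinuous Cost

Both problems will be reduced to minimizing a function
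$$F(W)=f(W)+\sum_k\phi_k(z_k)^2. \tag{4}$$
We call the functions $\phi_k\ge0$ *$A$-admissible* if $\phi_k$ is $A\omega_k$-Lipschitz, $\phi_k(0)\le A\omega_k$, and setting a coordinate $m\ne m_k$ to zero never increases $\phi_k$.

Let $\Omega$ be the least power of two that is at least $C_2A^6$, where $C_2$ is a large constant. Let $\ell$ be the least power of two that is at least $\Omega^{4/\nu_0}$, and let $B=\Omega^6\ell$. Define $F_\ell$ by replacing $H$ with $H_{\le\ell}$ in (4).

For $j=0,\dots,\Omega^6-1$, the horizontal and vertical lines at $j\ell+B\mathbb Z$ cut the network into *tiles*. A BS within distance $\ell$ of a line is a *border* BS. A tile is *usable* if all its nodes have weight at most $\Omega$. A *candidate* is a matrix $W$ satisfying two conditions:

1. A block $w_{m,n}$ can be nonzero only if $n$ is a non-border BS of a usable tile containing a user of group $m$.
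2. All real and imaginary parts lie in $B^{-2}\mathbb Z\cap[-B^2,B^2]$.

Since border BSs are silent, $F_\ell$ separates over the tiles on the set of candidates.

> **Algorithm 1: Tile search.** For each $j$, minimize $F_\ell$ over the candidates by enumeration in each tile. Return the best of these $\Omega^6$ minimizers, denoted $\widehat W$.

### C. Repairing the Margins: Tackling the Nonconvex Constraints

Let $P_R$ project onto the users of radius $R$, and put $J_R=\lfloor R^{1/4}\rfloor$. Define
$$G=\sum_{R\ge R_0}G_RP_R,\qquad G_R=R^{-2\xi}H_{\le b_R}^H\sum_{i=0}^{J_R-1}\big(I-R^{-2\xi}H_{\le b_R}H_{\le b_R}^H\big)^i. \tag{5}$$
Column $k$ of $G$ is a local approximation of a zero-forcing beam for user $k$. The next algorithm uses these beams only for users whose margins are too small.

> **Algorithm 2: Sparse repair.** The inputs are $W$ and $\tau\in(0,1]$. Put $\tau_j=2^{-j}\tau$. For $j=0,1,\dots$:
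> 1. Set $U_j=\{k:\mu_k(z_k)<\tau_{j+1}\}$. If $U_j$ is empty, return $W$.
> 2. For $k\in U_j$, let entry $(k,m_k)$ of $E_j\in\mathbb C^{K\times M}$ have modulus $\tau_j-\mu_k(z_k)$ and the phase of $(z_k)_{m_k}$, taken as zero if this signal vanishes. All other entries are zero.
> 3. Replace $W$ by $W+GE_j$.

Its progress is measured by the weighted deficit
$$\Psi_\tau(W)^2=\tau^{-2}\sum_k\omega_k^2\,[\tau-\mu_k(z_k)]_+^2 .$$

### D. Overall Algorithm and Parallel Implementation

> **Algorithm 3: Overall algorithm.** Given $\varepsilon$, compute the weights and set $\Gamma=C/\varepsilon$.
>
> *For problem (2):* Run Algorithm 1 with $\phi_k(z)=\sqrt\rho\,\operatorname{dist}(z,\{\mu_k\ge0\})$ and $A=C\Gamma^2/\varepsilon$. Return $\widehat W$ and the matrix $\widehat V$ whose rows are the projections of the rows of $H\widehat W$ onto the sets $\{\mu_k\ge0\}$.
>
> *For problem (1):* Set $\delta=c\varepsilon/\Gamma^3$ and $\tau=c\delta^{10}$. Run Algorithm 1 with $\phi_k(z)=\omega_k[\tau-\mu_k(z)]_+/(\delta\tau)$ and $A=C\Gamma/(\delta\tau)$. Apply Algorithm 2 to $(\widehat W,\tau)$.

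Since $\mu_k$ is Lipschitz with constant $\lambda_0=\sqrt{1+C_0}$, both families $\phi_k$ are $A$-admissible. The square tests, the columns of $G$, and the tile searches can each be computed in parallel.

## IV. Guarantee of Global Near-Optimality

We first isolate the probabilistic part of the analysis.

*Lemma 1: (Bad Squares Are Rare)* Assume (A1) and (A2), and also (A4) if (G3) is required. There is a constant $C_1$ such that, for every fixed $j$, a dyadic square of side $R$ fails to be good with probability $O(R^{-j})$, uniformly in $D$.

*Proof:* See Appendix A. ■

Let $q=3/\xi\ge96$. A network is *$\Gamma$-regular* if all dyadic squares of side at least $K^{1/20}$ are good and $\sum_x\omega_x^q\le\Gamma K$.

*Lemma 2: (Regularity)* Under the assumptions of Lemma 1, the network is $\Gamma$-regular with probability at least $1-C/\Gamma-C/K$.

*Proof:* By Lemma 1 and a union bound, the first requirement fails with probability at most $C/K$. Suppose it holds. For $s\ge\varrho_y$, at most $C_1s^2$ nodes lie within distance $s$ of $y$. Hence
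$$\sum_x\omega_x^q\le\sum_y\varrho_y^q\sum_x(1+d(x,y))^{-3}\le C\sum_y\varrho_y^{q+2}.$$
A node of radius $R>R_0$ lies in a bad square of side $R/2$ whose parent is good. Such a square has at most $C_1R^2$ nodes. The expectation of the last sum, restricted to the present event, is therefore at most
$$CK+C\sum_R(D/R)^2R^{-j}R^{q+4}\le CK$$
for $j=q+3$. Markov's inequality completes the proof. ■

In Lemmas 3 and 4 and Theorems 1 and 2, the network is a fixed $\Gamma$-regular one. We will use the following *localization bound*. Suppose a matrix $X$ vanishes on pairs of nodes at distance above $3s$, and its columns in each dyadic square of side $s$ form a matrix of norm at most $\lambda$. Then
$$\|X\|\le C\lambda,\qquad \|X\|_{\omega\to\omega}\le Cs^\xi\lambda. \tag{6}$$
To see this, split the input over these squares. The images have supports with bounded overlap. By (3), the weights on a square and on its image differ by a factor at most $Cs^\xi$. The first bound also holds with rows in place of columns.

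*Lemma 3: (Far-Field Decay)* Let $\Omega\le\ell\le D$ be powers of two, and let $P$ project onto the nodes of weight at most $\Omega$. Then
$$\|PH\|+\|PH_{\le\ell}\|\le C\Omega,\qquad \|PH_{>\ell}\|\le C\ell^{-\nu},\qquad \|H_{>\ell}P\|_{\omega\to\omega}\le C\ell^{-\nu/2}.$$

*Proof:* Every dyadic square of side $s\ge\Omega$ containing such a node is good. Conditions (G1), (G2), and (6) give $\|PH_{\le\Omega}\|\le C\Omega$. For $s\ge\Omega$, they give $\|PH^{(s)}\|\le Cs^{-\nu}$ and $\|H^{(s)}P\|_{\omega\to\omega}\le Cs^{\xi-\nu}$. Sum these geometric series. ■

*Theorem 1: (Near-Optimality of the Tile Search)* Let the $\phi_k$ be $A$-admissible, with $A\ge\max\{\Gamma,2\}$ and $B\le D$. Then
$$F(\widehat W)\le\min F+K/A.$$
Algorithm 1 takes $\exp(A^C)K$ operations, and $\widehat W$ has at most $A^CK$ nonzero entries.

*Proof:* See Appendix B. ■

To pass from a small penalty to exact feasibility, we need three properties of $G$.

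*Lemma 4: (Sparse Approximate Inverse)* Suppose goodness includes (G3) and $R_0$ is a sufficiently large constant. Then column $k$ of $G$ has at most $C_1\omega_k^2$ nonzero entries, and
$$\|GE\|_F\le C\|E\|_\omega\ \ \forall E,\qquad \|HG-I\|_{\omega\to\omega}\le\frac1{4\lambda_0}.$$

*Proof:* Let $u$ be supported on the users of a good square $Q$ of side $R\ge256$. Since $2bJ_R\le4R^{3/4}\le R$, all vectors formed in computing $G_Ru$ and $H_{\le b}G_Ru$ are supported in $3Q$. This proves the sparsity claim.

It also allows us to replace $H_{\le b}H_{\le b}^H$ in (5) by its compression $\Sigma$ to the users in $3Q$. By (G1) and (G3), the spectrum of $\Sigma$ lies in $[R^{-2\xi},R^{2\xi}]$. Summing the series gives
$$G_Ru=H_{\le b}^H\Sigma^{-1}\big(I-(I-R^{-2\xi}\Sigma)^{J_R}\big)u.$$
Since $4\xi\le1/8$, it follows that
$$\|G_Ru\|\le R^\xi\|u\|,\qquad \|(H_{\le b}G_R-I)u\|\le e^{-R^{1/8}/2}\|u\|.$$
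By (6), $\|G_RP_R\|\le CR^\xi$. Thus $\|GE\|_F\le C\sum_RR^{\xi-1}\|E\|_\omega\le C\|E\|_\omega$.

For $s\ge b$, apply (6) to $H^{(s)}G_RP_R$ with squares $Q'$ of side $\max\{s,R\}$. If $Q'$ contains a user of radius $R$, then it is good, and its columns involve only $H^{(s)}[7Q']$. By (G2) and $R\le s^2$,
$$\|H^{(s)}G_RP_R\|_{\omega\to\omega}\le C\max\{s,R\}^\xi s^{-\nu}R^\xi\le Cs^{4\xi-\nu}.$$
Consequently,
$$\|HG-I\|_{\omega\to\omega}\le C\sum_{R\ge R_0}\Big(R^\xi e^{-R^{1/8}/2}+\sum_{s\ge b_R}s^{4\xi-\nu}\Big)\le CR_0^{-\nu/4}.$$
This constant $C$ does not depend on $R_0$, so a large $R_0$ gives the claim. ■

*Theorem 2: (Exact Feasibility)* Under the conditions of Lemma 4, let $W$ be arbitrary, $\tau\in(0,1]$, and $\Psi=\Psi_\tau(W)$. Algorithm 2 stops at a point $W'$ that is feasible for (1), with
$$f(W')\le f(W)+C\big(\Psi\|W\|_F+\Psi^2\big). \tag{7}$$
Given $G$ and $HW$, it takes $O(KM+K\Psi^2)$ operations.

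*Proof:* Let $W_j$ be the iterate at round $j$, and put $\Psi_j=\Psi_{\tau_j}(W_j)$. By construction, $\|E_j\|_\omega\le\tau_j\Psi_j$, and every row of $HW_j+E_j$ has margin at least $\tau_{j+1}$. The matrix $HW_{j+1}$ differs from it by $(HG-I)E_j$. Lemma 4 gives
$$\tau_{j+1}\Psi_{j+1}\le\lambda_0\|(HG-I)E_j\|_\omega\le\tau_j\Psi_j/4,$$
so $\Psi_j\le2^{-j}\Psi$.

Each user in $U_j$ has $\tau_j-\mu_k>\tau_j/2$. Therefore
$$\sum_{k\in U_j}\omega_k^2\le4\Psi_j^2\le4^{1-j}\Psi^2. \tag{8}$$
Since the weights are at least one, $U_j$ is eventually empty, and all margins are then positive.

By (8) and Lemma 4, all rounds together modify at most $C\Psi^2$ entries, and $\|W'-W\|_F\le C\sum_j\tau_j\Psi_j\le C\Psi$. These two bounds give (7). After the initial margins are computed, each modification updates $HW$ and the margins in $O(K)$ operations. ■

We can now prove the main result.

*Theorem 3: (Global Near-Optimality in Linear Time)* Assume (A1)–(A3). There is a constant $C$ such that the following holds for $0<\varepsilon\le1/2$ and $K\ge\varepsilon^{-C}$.

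1. With probability at least $1-\varepsilon$, Algorithm 3 returns a feasible point of (2) with $g(\widehat V,\widehat W)\le(1+\varepsilon)p^*_\rho$.
2. If (A4) also holds, then with probability at least $1-\varepsilon$, problem (1) is feasible and Algorithm 3 returns $W'$ satisfying every SINR constraint, with $f(W')\le(1+\varepsilon)p^*$.

On these events, the number of operations is at most $\varepsilon^{-C}KNL+\exp(\varepsilon^{-C})K$. The events depend only on the positions and $H$, so the conclusions hold simultaneously for all groups and caches.

*Proof:* By Lemma 2, the network is $\Gamma$-regular with probability at least $1-\varepsilon$. We work on this event. All scales chosen below and in Algorithm 1 are bounded by fixed powers of $1/\varepsilon$. The assumption on $K$ therefore makes them at most $D$.

We begin with a lower bound on the optimum. At least $K/2$ users have weight at most $2\Gamma$. Every feasible point of (2) satisfies
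$$\gamma_{m_k}\sigma_k^2\le\|v_k\|^2\le2\|v_k-z_k\|^2+2\|z_k\|^2.$$
Summing over these users and applying Lemma 3 gives $cK\le C\Gamma^2g(V,W)$. Hence
$$p^*\ge p_\rho^*\ge cK/\Gamma^2. \tag{9}$$
For problem (2), $F(W)$ is the minimum of $g(V,W)$ over feasible $V$. Theorem 1 and (9) prove the first claim.

For problem (1), note that $\Psi_1(0)^2\le C\Gamma K$. Theorem 2 applied to $W=0$ shows that (1) is feasible and $p^*\le C\Gamma K$. Since $f$ is lower semicontinuous and coercive, there is an optimal $W^*$, and $\|W^*\|_F^2\le C\Gamma K$.

Next we show that a slight amplification gives most users a margin of $\tau$. Suppose $\mu_k(z)\ge0$, and write $\iota=\sum_{m\ne m_k}|z_m|^2$. Then
$$\mu_k((1+\delta)z)\ge\sqrt{\gamma_{m_k}}\Big((1+\delta)\sqrt{\iota+\sigma_k^2}-\sqrt{(1+\delta)^2\iota+\sigma_k^2}\Big)\ge\frac{c\delta}{1+\|z\|}.$$
Choose a power of two $\Theta\in[\delta^{-3},2\delta^{-3})$. With a small enough constant in $\tau=c\delta^{10}$, this margin is at least $\tau$ whenever $\|z\|\le\Theta^3$, and it is always nonnegative.

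Let $z_k^*$ be the rows of $HW^*$, and let $P$ project onto the users of weight at most $\Theta$. Regularity and Lemma 3 give
$$\Psi_\tau((1+\delta)W^*)^2\le\sum_{k:\|z_k^*\|>\Theta^3}\omega_k^2\le\frac{\Gamma K}{\Theta}+\frac{\Theta^2}{\Theta^6}\|PHW^*\|_F^2\le C\delta^3\Gamma K.$$
Here $F=f+\Psi_\tau^2/\delta^2$, so Theorem 1 yields
$$F(\widehat W)\le F((1+\delta)W^*)+K/A\le p^*+C\delta\Gamma K\le C\Gamma K.$$
In particular, $\|\widehat W\|_F^2\le C\Gamma K$ and $\Psi_\tau(\widehat W)^2\le C\delta^2\Gamma K$. By Theorem 2, the output is feasible and
$$f(W')\le p^*+C\delta\Gamma K.$$
The choice $\delta=c\varepsilon/\Gamma^3$ and (9) prove the second claim.

Finally, we count operations. There are $O(K)$ squares to test, and listing the nodes near each takes $O(K)$ operations. If the node count in (G1) passes, the remaining conditions are $O(\log R)$ semidefiniteness tests of order $O(R^2)$, where $R<K^{1/20}$. Each column of $G$ takes $O(R^5)$ operations with $R\le2K^{1/20}$. Thus the tests, the weights, and $G$ take $O(K^2)$ operations.

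The tile search takes $\exp(\varepsilon^{-C})K$ operations. By Theorems 1 and 2, forming $H\widehat W$ and then projecting or repairing takes $\varepsilon^{-C}K^2$. Since $K^2\le CKNL$, the bound follows. ■

Taking $\varepsilon=(\log K)^{-1/C}$ gives ratio $1+o(1)$, with probability $1-o(1)$, in $O(KNL\log K)$ operations. The guarantee can also be combined with criticality.

*Corollary 1: (Near-Optimal Critical Point)* On the event of Theorem 3(1), start the alternating algorithm of [1] at $(\widehat V,\widehat W)$. Every limit point is a critical point of (2) with cost at most $(1+\varepsilon)p_\rho^*$.

*Proof:* That algorithm never increases $g$, its iterates are bounded, and its limit points are critical [1, Ths. 2 and 3]. Lower semicontinuity of $g$ carries the cost bound to each limit point. ■

When the channel decays faster, no randomness is needed.

*Corollary 2: (Deterministic Channels)* Assume (A3) and $K,N\in[D^2/C_0,C_0D^2]$. Suppose each unit square has at most $C_0$ nodes and $|H_{ka}|\le C_0(1+d(k,a))^{-\kappa/2}$ with $\kappa>4$. Run the algorithm with $\nu=\kappa/2-2$. For $K\ge\varepsilon^{-C}$, the conclusion of Theorem 3(1) and the operation bound hold with certainty. The same is true of Theorem 3(2) if $HH^H\succeq I/C_0$.

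*Proof:* The absolute row and column sums of $H^{(s)}$ are $O(s^{-\nu})$. The Schur test gives (G2), $\|H_{\le b}\|\le C$, and $\|H_{>b}\|\le Cb^{-\nu}$. Thus (G1) holds for large $R$, and so does (G3) when $HH^H\succeq I/C_0$. For large $R_0$, all weights equal $R_0$, and the network is $C$-regular. The proof of Theorem 3 uses randomness only to obtain regularity. ■

## V. Conclusions

Under (A1)–(A3), the penalized sparse multicast beamforming problem can be solved within a factor $1+\varepsilon$ of its global optimum with probability at least $1-\varepsilon$. With a fixed surplus of antennas, the same holds for the original SINR-constrained problem. For fixed accuracy, the work is linear in the size of the channel matrix. This is a complexity result: the tile enumeration has very large constants, and no practical speedup is claimed. A comparable guarantee for (1) when $NL\le K$ is not established here.

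## Appendix A

We prove Lemma 1. It suffices to consider large $R$. Let $S=7Q$ and $X=H[S]$. Choose powers of two $t$ and $r$ within a factor two of $R^{\xi/(1+\nu)}$ and $t^\chi$, respectively. Here $\chi\le1/2$ is a small power of two, fixed in Step 4. Until then, $c$ and $C$ do not depend on $\chi$ or on the parameter $\Lambda$ of Step 3. If (G3) is not required, take $\chi=1/2$ and use only Step 1.

Call an event *overwhelming* if it fails with probability $O(R^{-j})$ for every $j$. We will intersect only polynomially many such events, with uniform bounds.

*Step 1: Counts and upper bounds.* Call the dyadic squares of side $r$ in $S$ *cells*. The following events are overwhelming.

- Each cell has at most $Cr^2$ nodes. Under (A4), its antennas outnumber its users by at least $c_0r^2$, for a constant $c_0>0$. This follows from Chernoff bounds.
- All shadowing gains in $S$ lie in $[1/r,r]$, and those between any node and any cell sum to at most $Cr^2$. This follows from the Markov and Rosenthal inequalities with arbitrarily high moments.
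- For a small constant $\zeta_0>0$, each user has shadowing gain below $\zeta_0$ to at most $c_0r^2/8$ antennas in each cell. This follows from Hoeffding's inequality and is needed only under (A4).

Condition on positions and shadowing satisfying these events. The entries of $X$ are now independent centered complex Gaussians.

Consider such a matrix $Y$ with both dimensions at most $n$. Suppose its row and column variance sums are at most $\sigma^2$ and its individual variances are at most $\sigma_*^2$. The Bandeira–van Handel bound [20], applied to the real and imaginary parts, states that
$$\Pr\big\{\|Y\|>C(\sigma+\sigma_*\sqrt{\log n})+u\big\}\le2e^{-cu^2/\sigma_*^2}.$$
For entries with $s<d\le2s$ and rows in one square of side $s\ge r$, we may take $n\le Cs^2$, $\sigma=Cs^{-\nu}$, and $\sigma_*=Cs^{-\nu-1/2}$. For entries with $d\le r$ and rows in one cell, we may take $\sigma=Cr$ and $\sigma_*=C\sqrt r$.

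Choose $u=s^{-\nu}$ and $u=r$, respectively, use bounded overlap, and sum over scales. For any fixed pattern of entries, the matrix $X'$ retaining only these entries satisfies, overwhelmingly,
$$\|X'\|\le Cr,\qquad \|X'\|\le Cs^{-\nu}\ \text{ if all retained entries have }d>s\ge r. \tag{A.1}$$
Since $Cr\le R^\xi$ and $r\le b$ for large $R$, this proves (G1) and (G2).

*Step 2: The near field controls all but a few directions.* Call the dyadic squares of side $t$ in $S$ *blocks*. For a block $T$, let $T^+$ be its $\chi t$-neighborhood in $S$. Let $X_T$ be the submatrix with users in $T^+$ and antennas in $T$.

Match each user of $T$ to a distinct antenna in its own cell. This gives a square submatrix $Y$ of order at most $Ct^2$, whose diagonal variances are at least $cr^{-\kappa-1}$. If $x\sim\mathcal{CN}(0,v)$, then $\sup_a\mathbb E|x+a|^{-1}\le Cv^{-1/2}$. The determinant is affine in its first diagonal entry, with the complementary minor as coefficient. Integrating that entry and using induction gives
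$$\mathbb E|\det Y|^{-1}\le r^{Ct^2}.$$
After enlarging $C$, Markov's inequality shows that $|\det Y|\ge r^{-Ct^2}$ overwhelmingly.

Suppose $n_T$ singular values of $Y$ are below $t^{-\nu/2}$. By (A.1), $|\det Y|\le t^{-\nu n_T/2}r^{Ct^2}$. Therefore
$$n_T\le Ct^2\frac{\log r}{\log t}\le C\chi t^2.$$
The principal submatrix of $X_TX_T^H$ on the users of $T$ dominates $YY^H$, and $T^+\setminus T$ has at most $C\chi t^2$ users. By interlacing, $X_TX_T^H$ has at most $C\chi t^2$ eigenvalues below $t^{-\nu}$. Restrict the span of their eigenvectors to the users of $T$, and call the resulting space $\mathcal E_T$.

For any vector $u$ on the users of $S$, let $u'_T\in\mathcal E_T$ be the restriction to $T$ of the projection of $u_{T^+}$ onto these eigenvectors. Put $u''=u-u'$. Then $\|u''_T\|\le t^{\nu/2}\|X_T^Hu_{T^+}\|$.

Let $X_{\rm far}$ retain the entries belonging to no $X_T$. They all have $d>\chi t$. Summing squares and using (A.1), we obtain
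$$\|u''\|\le t^{\nu/2}\|(X-X_{\rm far})^Hu\|\le t^{\nu/2}\|X^Hu\|+C\chi^{-\nu}t^{-\nu/2}\|u\|. \tag{A.2}$$

*Step 3: The far field controls the remaining directions.* Split each row of blocks into groups of four. Pair the first block with the third, and the second with the fourth. Let $T^*$ be the partner of $T$, and let $Y_T$ be the submatrix with users in $T$ and antennas in $T^*$. Its entries belong to $X_{\rm far}$ and have distances between $t$ and $3t$.

For a power of two $\Lambda\ge2$, call two blocks *remote* if their distance exceeds $\Lambda t$. Let $\mathcal F_T$ be the space of vectors on the antennas of $T^*$ that are orthogonal to:

- the range of $X_{T^*}^H$;
- all $(X_{\rm far}^Hv)_{T^*}$ with $v\in\mathcal E_{T'}$, where $T'\ne T$ is not remote from $T^*$.

The antenna surplus gives
$$\dim\mathcal F_T\ge c_0t^2-C\Lambda^2\chi t^2\ge c_0t^2/2,$$
provided $\chi$ is small in terms of $\Lambda$. Both $\mathcal E_T$ and $\mathcal F_T$ are determined by entries outside $Y_T$, and we condition on those entries.

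Fix a unit vector $v\in\mathcal E_T$. The coordinates of $Y_T^Hv$ are independent complex Gaussians. Call an antenna of $T^*$ *exceptional* if the users whose shadowing gain to it is below $\zeta_0$ carry more than half of $\|v\|^2$. By Step 1 and averaging, there are at most $c_0t^2/4$ exceptional antennas. Every other coordinate has variance at least $\lambda=ct^{-\kappa}$.

The vectors of $\mathcal F_T$ that vanish at the exceptional antennas form a subspace of dimension $n'\ge c_0t^2/4$. The projection $y$ of $Y_T^Hv$ onto this subspace has covariance at least $\lambda I$. Hence $\mathbb E e^{-\|y\|^2/\lambda}\le2^{-n'}$, and
$$\Pr\{\|y\|^2\le\lambda n'/2\}\le(\sqrt e/2)^{n'}\le e^{-ct^2}.$$
Let $\Pi_T$ project onto $\mathcal F_T$. We have shown that $\|\Pi_TY_T^Hv\|\ge2c_1t^{-\nu}$ except with probability $e^{-ct^2}$, where $c_1>0$ does not depend on $\Lambda$ or $\chi$.

By (A.1), $\|Y_T\|\le Ct^{-\nu}$ overwhelmingly. The unit sphere of $\mathcal E_T$ has a net of mesh $c_1/C$ and size $e^{C\chi t^2}$. For small $\chi$, a union bound gives, overwhelmingly,
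$$\|\Pi_TY_T^Hv\|\ge c_1t^{-\nu}\|v\|\qquad\forall v\in\mathcal E_T,\ \forall T. \tag{A.3}$$

*Step 4: Combining the two estimates.* Let $X_{\rm rem}$ retain the entries between remote blocks. The definition of $\mathcal F_T$ gives
$$\Pi_T(X^Hu)_{T^*}=\Pi_TY_T^Hu'_T+\Pi_T(X_{\rm far}^Hu'')_{T^*}+\Pi_T(X_{\rm rem}^Hu')_{T^*}.$$
Since $T\mapsto T^*$ is a bijection, (A.1) and (A.3) imply
$$c_1t^{-\nu}\|u'\|\le\|X^Hu\|+C(\chi t)^{-\nu}\|u''\|+C(\Lambda t)^{-\nu}\|u'\|.$$
Fix $\Lambda$ so that $C\Lambda^{-\nu}\le c_1/2$, and then fix $\chi$ as required in Step 3. Constants may now depend on both. Absorbing the last term and applying (A.2) gives
$$\|u\|\le Ct^\nu\|X^Hu\|+Ct^{-\nu/2}\|u\|.$$
For large $R$, it follows that $\|X^Hu\|\ge ct^{-\nu}\|u\|$. A last application of (A.1) yields
$$\|H_{\le b}^Hu\|\ge(ct^{-\nu}-Cb^{-\nu})\|u\|\ge R^{-\xi}\|u\|,$$
because $\xi\nu/(1+\nu)<\xi<\nu/2$. This proves (G3). ■

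## Appendix B

We prove Theorem 1. Put $\Phi(Z)=(\sum_k\phi_k(Z_k)^2)^{1/2}$. Admissibility gives
$$|\Phi(Z)-\Phi(Z')|\le A\|Z-Z'\|_\omega, \tag{B.1}$$
and the same inequality holds on any subset of users. Since $F$ is lower semicontinuous and coercive, it has a minimizer $W^\circ$. From $F(0)\le A^2\sum_k\omega_k^2\le A^3K$, we obtain
$$\|W^\circ\|_F^2\le CA^3K,\qquad \Phi(HW^\circ)^2\le A^3K. \tag{B.2}$$
We will turn $W^\circ$ into a candidate at little cost.

Each BS is a border BS for at most six shifts. Fix a shift for which the border part of $W^\circ$ satisfies
$$\|W^\circ_{\rm bd}\|_F^2\le6\Omega^{-6}\|W^\circ\|_F^2.$$
A nonempty usable tile lies in $3Q$ for a good square $Q$ of side $B$, so it has at most $C_1B^2$ nodes. Call a tile *kept* if it is usable and the part of $W^\circ$ in it has squared norm at most $\Omega^4B^2$.

First consider the tiles that are not kept. Since $(1+B)^\xi\le2\Omega^{1/3}$, (3) shows that every node of an unusable tile has weight at least $\Omega^{2/3}/2$. The squared weights of these nodes sum to at most
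$$8\Omega^{-2}\sum_x\omega_x^5\le8\Gamma K/\Omega^2.$$
At most $\|W^\circ\|_F^2/(\Omega^4B^2)$ usable tiles are not kept, and each has total squared weight at most $C_1B^2\Omega^2$. Therefore
$$\sum_{k\text{ outside kept tiles}}\phi_k(0)^2\le CA^5K/\Omega^2. \tag{B.3}$$

Let $W_1$ be the restriction of $W^\circ$ to the non-border BSs of kept tiles. Under $H_{\le\ell}$, users outside kept tiles receive zero, so (B.3) bounds their penalty. If $P'$ projects onto the users of kept tiles, then
$$P'(HW^\circ-H_{\le\ell}W_1)=P'H_{>\ell}W^\circ+P'H_{\le\ell}W^\circ_{\rm bd}.$$
By Lemma 3, this matrix has weighted norm at most
$$C\Omega(\ell^{-\nu}+\Omega^{-2})\|W^\circ\|_F\le C\|W^\circ\|_F/\Omega.$$

In each tile, delete the beams of groups that have no user there. By admissibility, this increases neither $f$ nor any penalty under $H_{\le\ell}$. Then round all real and imaginary parts toward zero to multiples of $B^{-2}$. The result $W_2$ is a candidate, and $f(W_2)\le f(W^\circ)$.

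At most $CB^2K$ entries are rounded, so the rounding error has norm at most $C\sqrt K/B$. By Lemma 3, its effect on the signals under $H_{\le\ell}$ has weighted norm at most $C\Omega^2\sqrt K/B\le C\sqrt K/\Omega$. Combining these estimates with (B.1)–(B.3) gives
$$\begin{aligned}F_\ell(\widehat W)\le F_\ell(W_2)&\le f(W^\circ)+\Big(\Phi(HW^\circ)+\frac{CA^{5/2}\sqrt K}{\Omega}\Big)^2+\frac{CA^5K}{\Omega^2}\\&\le F(W^\circ)+CA^5K/\Omega.\end{aligned}$$

It remains to restore the full channel. Zero is a candidate, so $F_\ell(\widehat W)\le A^3K$. Since $\widehat W$ is supported on antennas of weight at most $\Omega$, Lemma 3 gives
$$\|H_{>\ell}\widehat W\|_\omega\le C\ell^{-\nu/2}\Omega\|\widehat W\|_F\le CA^{3/2}\sqrt K/\Omega.$$
By (B.1), $F(\widehat W)\le F_\ell(\widehat W)+CA^5K/\Omega$. Because $\Omega\ge C_2A^6$, a large $C_2$ makes the total error at most $K/A$.

For each of the $\Omega^6$ shifts, there are $O(K)$ nonempty tiles. Each usable tile has $O(B^4)$ real variables, with $O(B^4)$ possible values each. Since $B\le A^C$, enumeration takes $\exp(A^C)K$ operations. Each antenna serves at most $C_1B^2$ groups, which gives the bound on the number of nonzero entries. ■
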